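# The Fractal Edge of Stability of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global minimum is stable under gradient descent when the learning rate lies below an explicit threshold. For stochastic gradient descent (SGD), Chemnitz and Engel showed that stability is decided by the sign of a Lyapunov exponent. We prove that this sign cannot be reduced to a threshold or to a closed formula. For every number $N\ge3$ of training examples, the boundary between stability and instability has an open piece with a dense set of cusps. For Baire-generic data in an open set of linear least-squares problems, SGD switches between almost sure convergence and almost sure divergence at a Cantor set of learning rates. If one coordinate has its own learning rate, the boundary can have positive Lebesgue measure. Finally, for almost every choice of sampling probabilities, the exponent is nowhere smooth on an explicit interval of learning rates.

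## 1 Introduction

An overparameterized network has many global minima, and dynamical stability restricts which of them training can reach. For gradient descent, the restriction is that the largest Hessian eigenvalue must not exceed $2/\eta$, where $\eta$ is the learning rate. Training is observed to settle at this boundary, the *edge of stability* (Cohen et al., 2021). Much work has gone into finding the corresponding formula for SGD.

Chemnitz and Engel (2024) identified the quantity that such a formula would have to capture. They attached a Lyapunov exponent $\lambda$ to the neural tangent kernel of a minimum. At regular minima, they proved that $\lambda<0$ puts the minimum in the support of the limit of SGD, while $\lambda>0$ excludes it. The shape of the resulting stable region was left open. Is there a critical learning rate? Is the edge a smooth level set of some measure of sharpness?

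We show that, in general, the answer to both questions is no, even for convex quadratic losses.

### 1.1 Contributions

- On an explicit open set of kernels, the edge of stability has dense cusps and is nowhere Lipschitz (Theorem A).
- The critical learning rates of a least-squares problem can contain a Cantor set (Theorem B). Hence no closed formula decides the stability of SGD (Corollary 2.3), and the minima found by a two-layer linear network do not form a semialgebraic set (Corollary 2.4).
- With coordinate-wise learning rates, the boundary of the stable rates can have positive measure (Theorem C).
- For a much larger class of kernels and almost all sampling probabilities, $\lambda$ is a nowhere smooth function of the learning rate on an explicit interval (Theorem D).

### 1.2 Related Literature

Mean-square stability of SGD was studied by Wu et al. (2018) and Ma and Ying (2021), and it has an explicit threshold (Mulayoff and Michaeli, 2024). Andreyev and Beneventano (2024) propose batch sharpness to describe the stochastic edge. Almost sure stability is known to be non-monotone in the hyperparameters (Ziyin et al., 2022; Meterez et al., 2026). For a scalar recursion with finitely many examples, however, there are only finitely many transitions.

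Sohl-Dickstein (2024) observed fractal boundaries of trainability in the plane of two learning rates. The explanations of Liu (2024) and of Liang and Montúfar (2025) rely on non-convexity. The mechanism found here needs only the random order of the data.

Lyapunov exponents depend analytically on the matrices when a cone is strictly preserved (Ruelle, 1979). For invertible matrices they are continuous (Avila et al., 2023), and Hölder estimates hold under further assumptions (Le Page, 1989; Barrientos, 2026).

The closest earlier results go in the opposite direction. Halperin's example (see Simon and Taylor, 1985) and the work of Bezerra and Duarte (2023) bound the Hölder exponent from above for $2\times2$ matrices. We take from them the idea that a word mapping an expanding direction to a contracting one creates a singularity. Exponents equal to $-\infty$ for singular $2\times2$ cocycles are studied by Duarte et al. (2025). We also use subharmonicity of the exponent (Craig and Simon, 1983) and its analyticity in the probabilities (Peres, 1991). The new steps are to produce singularities for SGD in every dimension, to place them on the level set $\{\lambda=0\}$, and to transport non-smoothness between sampling probabilities.

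### 1.3 Organization of the Paper

Section 2 gives the setting and the results. Section 3 contains the proofs.

## 2 Setting and Main Results

### 2.1 Network Model and Learning Algorithm

Let $\mathfrak F(x,y)$ be a smooth scalar network with parameters $x\in\mathbb R^D$, and let $(y_i,z_i)_{i\le N}$ be training data, with $N\ge3$. Put $\mathcal L_i(x)=\frac12(\mathfrak F(x,y_i)-z_i)^2$. SGD is the recursion
$$X_{n+1}=X_n-\eta\nabla\mathcal L_{\xi_{n+1}}(X_n),$$
where the $\xi_n$ are independent and $\mathbb P(\xi_n=i)=p_i>0$. Sampling is uniform unless stated otherwise.

Let $\mathcal M$ be the set where all $\mathcal L_i$ vanish. At $x\in\mathcal M$, let $G$ be the Gram matrix of the gradients $\nabla_x\mathfrak F(x,y_i)$, which we assume to be linearly independent. We call the positive definite matrix $K=\eta G$ the *kernel*. If two groups of parameters have learning rates $\eta_1,\eta_2$ and Gram matrices $G_1,G_2$, the kernel is $K=\eta_1G_1+\eta_2G_2$.

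### 2.2 Linear Stability

Transversally to $\mathcal M$, a linearized step on example $i$ is
$$A_i=A_i(K)=I-e_ie_i^{\mathsf T}K .$$
This matrix is self-adjoint for $\langle u,v\rangle_K=u^{\mathsf T}Kv$. Its eigenvalues are $1-K_{ii}$ and, with multiplicity $N-1$, the number $1$. Set
$$\Psi_n=A_{\xi_n}\cdots A_{\xi_1},\qquad \lambda_p(K)=\inf_n\tfrac1n\,\mathbb E\log\|\Psi_n\|=\lim_n\tfrac1n\,\mathbb E\log\|\Psi_n\|,$$
and write $\lambda$ for uniform $p$. The exponent is upper semicontinuous in $K$. We call $K$ *stable* if $\lambda(K)<0$ and *unstable* if $\lambda(K)>0$.

For linear least squares, the linearization is exact. A stable kernel gives almost sure exponential convergence. By Oseledets' theorem, an unstable kernel gives almost sure exponential divergence whenever $X_0$ has a density.

A kernel is *regular* if $K_{ii}\notin\{1,2\}$ for all $i$ and the graph with edges $\{ij:K_{ij}\ne0\}$ is connected. For nonlinear networks we use the following result.

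**Theorem 2.1** (Chemnitz and Engel, 2024). *Assume that the gradients are independent everywhere on $\mathcal M$ and that the law of $X_0$ is equivalent to Lebesgue measure. Assume also that the single-example and full-batch update maps pull null sets back to null sets. Then a minimum with regular kernel belongs to the support of the limit of SGD if $\lambda<0$, and does not if $\lambda>0$.*

For a linear space $\mathcal V$ of symmetric matrices, the *edge of $\mathcal V$* consists of the kernels that are limits both of stable and of unstable kernels in $\mathcal V$. If $\mathcal V$ is the whole space, we just say *the edge*. A learning rate $\eta$ is *critical* for $G$ if $\eta G$ lies on the edge of $\mathbb RG$.

### 2.3 Main Results

Let $d_l$ be the squared $K$-distance from $e_l$ to $\operatorname{span}(e_1,\dots,e_{l-1})$, so that $d_1,\dots,d_N$ are the pivots of $K$. Let $\sigma$ be the squared $K$-distance from $e_N$ to $\operatorname{span}(e_1,\dots,e_{N-2})$, and put $\theta=\sigma/K_{NN}$. Let $K'$ be the kernel of the first $N-1$ examples.

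**Definition 2.2.** Let $\mathcal A$ be the set of kernels with
$$d_1,\dots,d_{N-1}<2,\qquad \sigma<2<K_{NN},\qquad\sigma\ne1,\qquad (K^{-1})_{N-1,N}\ne0 .$$
Let $\mathcal U$ be the set of regular $K\in\mathcal A$ with $\sigma>1$ and $\lambda(K')<-4\log\frac N{N-1}$. On $\mathcal U$, put
$$\alpha(K)=\frac{2\log\frac N{N-1}}{|\lambda(K')|}<\frac12 .$$

Both sets are open. In $\mathcal A$, a step on the last example overshoots, but no longer does so once the part shared with the first $N-2$ examples is removed. The rate condition in $\mathcal U$ holds if SGD without the last example contracts by a factor $e^{-4}$ per epoch.

A point $K\in\mathcal U$ on the edge of $\mathcal V$ is a *cusp* if there is a linear hyperplane $H\subset\mathcal V$, with $K\notin H$, such that for all $V\in\mathcal V\setminus H$ and all $\beta>\alpha(K)$,
$$\lambda(K+tV)>t^\beta\quad\text{for some arbitrarily small }t>0 .$$
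Thus every open cone with vertex at a cusp contains unstable kernels arbitrarily close to the vertex.

**Theorem A.** *Let $N\ge3$.*

1. *The edge meets $\mathcal U$, and it does so arbitrarily close to $\operatorname{diag}(1,\dots,1,2)$.*
2. *Let $\mathcal V$ be any linear space on whose kernels $\theta$ is not constant. Within $\mathcal U$, the cusps are dense in the edge of $\mathcal V$, and this edge is nowhere a Lipschitz hypersurface of $\mathcal V$.*

The kernels in part 1 describe nearly orthogonal gradients, one of them longer than the others. Part 2 applies to the whole space. It also applies to the plane of two learning rates for an open set of problems: take $G_1$ stable and $G_2$ unstable in a small ball in $\mathcal U$, with different values of $\theta$.

**Theorem B.** *For every $N\ge3$ there is a non-empty open set $\mathcal O$ of Gram matrices such that, for all $G$ in a residual subset of $\mathcal O$, the critical learning rates contain a Cantor set. In particular, stable and unstable intervals of learning rates alternate infinitely often. For each $k$, at least $k$ alternations occur on an open dense subset of $\mathcal O$.*

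**Corollary 2.3.** *A set of kernels that contains all regular stable kernels and no regular unstable kernel is not definable in any o-minimal expansion of the real field.*

By Wilkie (1996), this excludes every criterion built in finitely many steps from arithmetic, eigenvalues, norms, averages over the examples, $\exp$, $\log$ and real quantifiers.

**Corollary 2.4.** *Let $\mathfrak F((b,W),y)=b^{\mathsf T}Wy$ have hidden width at least $N+1$. Take any $N\ge3$ linearly independent inputs, labels not all zero, and an initial law equivalent to Lebesgue measure. For every sufficiently small $\eta$, the support of the limit of SGD meets some semialgebraic arc in $\mathcal M$ in infinitely many components. Moreover, the common boundary of the stable and the unstable minima has a non-empty open piece that is nowhere Lipschitz.*

For singular Jacobians the boundary can be much larger.

**Theorem C.** *Consider linear regression on the inputs $(1,0,0)$, $(0,1,0)$ and $(1,t,1)$, with learning rate $1$ for the first two coordinates and $s$ for the third. For a set of $t\in(0,\frac12)$ of positive measure, the stable values of $s$ are open and dense in $(1-t^2,2-t^2)$, while the unstable values in this interval have positive measure. In particular, the boundary of the stable set has positive measure.*

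The last theorem drops the rate condition.

**Theorem D.** *Let $G$ be positive definite, with connected graph and $(G^{-1})_{N-1,N}\neq0$. For Lebesgue-almost every $p$, the function $\eta\mapsto\lambda_p(\eta G)$ is $C^\infty$ on no open subinterval of*
$$J=\Big(\frac2{G_{NN}},\ \frac2{\max\{d_1(G),\dots,d_{N-1}(G),\sigma(G)\}}\Big).$$

SGD is always stable for $\eta<2/\max_iG_{ii}$. It is always unstable for $\eta>2/\min_iG_{ii}$, since then every $|\det A_i|$ exceeds $1$. Put the shortest gradient first and the longest last. If the distance of each gradient from the line of the first is at most the length of the first, then $J$ is the entire range between these two bounds.

### 2.4 Possible Extensions and Outlook

We do not determine the Hausdorff dimension of the edge in Theorem A. Theorem B concerns Baire-generic data and makes no claim about Lebesgue-typical data, and the stable windows may be very thin. We do not know whether uniform sampling can be exceptional in Theorem D outside $\mathcal U$. Larger mini-batches are not treated.

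## 3 Proofs of the Main Results

### 3.1 Overview

A long stretch of SGD that avoids example $N$ is close to a rank-one projection $P$. If a word $w$ satisfies $PwP=0$, then two such stretches separated by $w$ almost annihilate the error. Section 3.3 shows that these resonances cut through almost any continuum of kernels, including continua inside the edge. Section 3.4 shows that each resonance creates a sharp singularity of $\lambda$. We pass to complex kernels there, because subharmonicity prevents other words from cancelling the singularity. Sections 3.5–3.7 deduce the theorems.

Constants $c,C>0$ may change from line to line. Norms are Euclidean unless stated otherwise.

### 3.2 Analytic Preliminaries

The definition of $\lambda_p$ makes sense for complex symmetric $K$. It is the decreasing limit of $2^{-j}\mathbb E\log\|\Psi_{2^j}\|$. Hence $z\mapsto\lambda_p(K+zV)$ is subharmonic or identically $-\infty$. We need a classical comparison of Phragmén–Lindelöf type.

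**Lemma 3.1.** *Let $0<\beta<\frac12$ and let $u$ be subharmonic near $\{|z|\le R\}$. If $u(t)\le t^\beta$ for almost every $t\in[0,R]$, then $u(z)\le C|z|^\beta$ on the disc minus $[0,R]$. In particular, if $u(0)>0$, then $u>0$ on a subset of $[0,R]$ of positive measure.*

*Proof.* The function $\operatorname{Re}(-z)^\beta$ is harmonic on the slit disc and lies between $\cos(\pi\beta)|z|^\beta$ and $|z|^\beta$. A multiple of it dominates $u$ on the circle and almost everywhere on the slit. Harmonic measure of the slit disc is absolutely continuous with respect to arc length, so this multiple also dominates $u$ inside. The sub-mean inequality on small circles then gives $u(0)\le0$, which proves the last claim. ∎

For an invertible matrix $g$ and a vector $v\ne0$, put
$$\Delta(g,v)=\log\frac{\|g\|\,|v|}{|gv|}\ge0 .$$
The next lemma is the standard contraction argument of Le Page (1989) and Peres (1991), with the uniformity that we need.

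**Lemma 3.2.** *Let $K_0$ be regular with $(K_0)_{NN}>2$, and fix $p$. For all complex symmetric $K$ near $K_0$, all $n$ and all $v\in\mathbb C^N\setminus\{0\}$,*
$$\mathbb E\Delta(\Psi_n,v)\le C,\qquad\mathbb E\Delta(\Psi_n^{\mathsf T},v)\le C,\tag{3.1}$$
$$n\lambda_p(K)\le\mathbb E\log\|\Psi_n\|\le n\lambda_p(K)+C.\tag{3.2}$$
*For real $K$ near $K_0$, the exponent extends holomorphically in the probabilities to a fixed complex neighborhood of $p$ in $\{\sum p_i=1\}$. The extension is bounded and jointly continuous.*

*Proof.* We first check strong irreducibility at $K_0$, as in Chemnitz and Engel (2024). A subspace $W\ne0$ with finite orbit is invariant under a power of each $A_i$. Since $|1-K_{ii}|\ne1$, it is then invariant under $e_ie_i^{\mathsf T}K$. So each $e_i$ lies in $W$ or is $K$-orthogonal to $W$, and connectedness gives $W=\mathbb R^N$. Moreover, all $A_i$ are invertible and $A_N$ has a simple dominant eigenvalue.

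Under these conditions, the theorems of Furstenberg and of Guivarc'h and Raugi apply (Bougerol and Lacroix, 1985, Part A, Chapter III). They state that $\frac1n\mathbb E\log|\Psi_nv|\to\lambda_p$ uniformly over real unit vectors, and that $\lim\frac1n\mathbb E\log\|\wedge^2\Psi_n\|<2\lambda_p$. Taking real and imaginary parts extends the first statement to complex vectors.

Hence, for some $n_0$, the ratio in (3.3) has expected logarithm at most $-1$, uniformly over unit $v,v'$. Its logarithm is bounded. So for some $s\in(0,1]$,
$$\sup_{|v|=|v'|=1}\mathbb E\left(\frac{\|\wedge^2\Psi_{n_0}\|}{|\Psi_{n_0}v|\,|\Psi_{n_0}v'|}\right)^s\le\vartheta<1.\tag{3.3}$$
After enlarging $\vartheta$, this persists for complex $K$ near $K_0$.

Let $d(v,v')=|v\wedge v'|/(|v||v'|)\le1$ be the projective distance. By (3.3), $\mathbb E\,d(\Psi_nv,\Psi_nv')^s\le C\vartheta^{n/n_0}$. The functions $\log(|A_iv|/|v|)$ are Lipschitz for $d$. Summing over the steps gives
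$$\mathbb E\big|\log|\Psi_nv|-\log|\Psi_nv'|\big|\le C\qquad(|v|=|v'|=1).$$
As $\|g\|\le\sqrt N\max_i|ge_i|$, the first bound in (3.1) follows. The second follows because $\Psi_n^{\mathsf T}$ has the law of $K\Psi_nK^{-1}$.

By (3.1), each block of $n$ steps increases the expected log-norm of any vector by at least $\mathbb E\log\|\Psi_n\|-C$. Iterating proves (3.2).

Finally, let $T\phi(v)=\sum p_i\phi(A_iv)$ act on functions on projective space, and let $\phi_p(v)=\sum p_i\log(|A_iv|/|v|)$. Inequality (3.3) persists for nearby complex $p$, with weights $|p_i|$. Thus $T^{n_0}$ contracts the $s$-Hölder seminorm. Since $T$ fixes constants, $T^n\phi_p$ converges geometrically and uniformly to a constant, which is holomorphic in $p$. For real $p$, the Cesàro means show that this constant is $\lambda_p(K)$. ∎

By (3.2), $\lambda$ is continuous on $\mathcal U$.

### 3.3 Resonant Words

A *word* is a finite sequence of indices. We also regard it as the corresponding product of the $A_i$, which is a function of $K$. Let $Q_l$ be the $K$-orthogonal projection with null space $\operatorname{span}(e_1,\dots,e_l)$, and let $Q_0=I$.

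**Lemma 3.3.** *On compact sets of kernels with $d_1,\dots,d_l<2$, the function $Q_l$ is a $C^1$-limit of words.*

*Proof.* Such limits are closed under products and further limits. Since $Q_{l-1}e_l$ has squared $K$-norm $d_l$,
$$(Q_{l-1}A_lQ_{l-1})^n=Q_l+(1-d_l)^n(Q_{l-1}-Q_l).$$
The claim follows by induction. ∎

Write $Q=Q_{N-2}$ and $P=Q_{N-1}$. Then $P=he_N^{\mathsf T}$, where $h=K^{-1}e_N/(K^{-1})_{NN}$. For a word $w$,
$$PwP=f_w\,P,\qquad f_w(K):=e_N^{\mathsf T}wh .$$
Put $a=1-K_{NN}$. Since $A_N^m=I+(a^m-1)e_Ne_N^{\mathsf T}K/K_{NN}$, we have
$$QA_N^m\,Qe_N=c_m\,Qe_N,\qquad c_m:=1+(a^m-1)\theta.\tag{3.4}$$
On $\mathcal A$ we have $a<-1$ and $0<\theta<1$. Also $c_1=1-\sigma$ satisfies $0<|c_1|<1$, while $c_m>1$ for even $m\geq2$.

**Lemma 3.4.** *Let $\mathcal C\subset\mathcal A$ be compact and connected, with $(a,\theta)$ not constant on $\mathcal C$. Then some $f_w$ takes both signs on $\mathcal C$, and hence vanishes somewhere on $\mathcal C$. If $\sigma>1$ on $\mathcal C$, we can also arrange that $\frac d{d\eta}f_w(\eta K)|_{\eta=1}<0$ throughout $\mathcal C$.*

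*Proof.* The range of $Q$ has the $K$-orthogonal basis $Qe_N$, $K^{-1}e_{N-1}$, and $A_N$ fixes the second vector. Expand $h$ in this basis. The last coordinates of its two components are $1-\kappa$ and $\kappa$, where
$$\kappa=\frac{(K^{-1})_{N-1,N}^2}{(K^{-1})_{N-1,N-1}(K^{-1})_{NN}}\in(0,1).$$
By (3.4), for any $m_1,\dots,m_r$,
$$e_N^{\mathsf T}\,QA_N^{m_1}\cdots QA_N^{m_r}\,h=\kappa+(1-\kappa)\,c_{m_1}\cdots c_{m_r}.\tag{3.5}$$

Put $\ell=-\log|c_1|>0$. For even $m$, define
$$R_m=\frac{\log c_m}\ell=\frac{m\log|a|+\log\theta}{\ell}+\frac{\log\big(1+(\theta^{-1}-1)a^{-m}\big)}\ell .$$
This sequence determines $(a,\theta)$. Indeed, the last term tends to zero, so it is determined separately from the affine part. Its $m$-th root tends to $1/|a|$. The slope of the affine part then gives $\ell$, and the intercept gives $\theta$.

Hence there are $K^0,K^1\in\mathcal C$, an even $m$ and positive integers $i,j$ with
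$$R_m(K^0)<2i/j<R_m(K^1).$$
The positive function $c_1^{2i}c_m^j$ is below $1$ at $K^0$ and above $1$ at $K^1$. Choose an odd $m'$ with $c_{m'}<0$ on $\mathcal C$. For large $n$, the function
$$F=\kappa+(1-\kappa)\,c_{m'}\,(c_1^{2i}c_m^j)^n$$
is positive at $K^0$ and negative at $K^1$.

Scaling $K$ leaves $\kappa$ and $\theta$ fixed. If $\sigma>1$, then $|c_1|$, $c_m$ and $|c_{m'}|$ all have positive derivative under scaling, so $F$ has negative derivative. By (3.5) and Lemma 3.3, $F$ is a $C^1$-limit of functions $f_w$ near $\mathcal C$. A sufficiently close one has all the stated properties. ∎

### 3.4 Resonances Create Singularities

For general $p$, let $p'$ be $p$ conditioned on the first $N-1$ indices. If $\lambda_{p'}(K')<0$, put
$$\alpha_p(K)=\frac{2|\log(1-p_N)|}{|\lambda_{p'}(K')|}.$$
For uniform $p$, this is $\alpha(K)$.

**Proposition 3.5.** *Let $K_0\in\mathcal A$ be regular, with $\lambda_{p'}(K_0')<0$, and let $V$ be real symmetric. Suppose that $z\mapsto f_w(K_0+zV)$ has a zero of finite order $\mu\ge1$ at $0$, and that $\mu\,\alpha_p(K_0)<\beta<\frac12$. Then*
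$$\lambda_p(K_0+tV)>\lambda_p(K_0)+t^\beta\quad\text{for some arbitrarily small }t>0 .$$

*Proof.* Put $u(z)=\lambda_p(K_0+zV)$. Choose $0<\gamma'<\gamma<|\lambda_{p'}(K_0')|$ such that
$$\beta':=2\mu|\log(1-p_N)|/\gamma'<\beta .$$
We work in a disc $|z|\le R$ on which Lemma 3.2 applies and $|f_w|\ge c|z|^\mu$. Below, $k$ is large, and constants do not depend on $k$ or $z$.

*Step 1: stretches close to $P$.* A word in the first $N-1$ letters fixes $h$. On the range of $I-P$, it acts as the same word for $K'$. Choose $n_1$ such that a random word of length $n_1$ for $(K_0',p')$ has expected log-norm below $-\gamma n_1$. For small $R$, this remains true with the supremum over $|z|\le R$ inside the expectation.

Apply the law of large numbers to blocks of length $n_1$. We obtain a set $\mathcal R_k$ of words of length $k$, of $p$-probability at least $\frac12(1-p_N)^k$, such that
$$\|r-P\|\le Ce^{-\gamma k}\qquad(r\in\mathcal R_k,\ |z|\le R).$$
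Call a word $B=r'wr$ with $r,r'\in\mathcal R_k$ *resonant*. Such a word satisfies
$$\|B-f_wP\|\le Ce^{-\gamma k}.\tag{3.6}$$
A random word of length $2k+|w|$ is resonant with probability $q\ge c(1-p_N)^{2k}$.

*Step 2: a subharmonic comparison function.* Take $M=\lceil1/q\rceil$ consecutive blocks of this length, and put $n=M(2k+|w|)$. Let $E$ be the event that some block is resonant, so that $\mathbb P(E)\ge\frac12$. On $E$, write $\Psi_n=g'Bg$, where $B$ is the first resonant block. Neither $E$ nor the position of $B$ depends on $z$. Hence
$$S(z)=\mathbb E\big[\mathbf 1_E(\log\|g'\|+\log\|g\|)+\mathbf 1_{E^c}\log\|\Psi_n\|\big]$$
is subharmonic. At $z=0$, (3.6) and (3.2) give
$$n\,u(0)\le S(0)-\gamma k\,\mathbb P(E)+C.\tag{3.7}$$

*Step 3: a lower bound on a circle.* Let $|z|=\delta:=e^{-\gamma'k/\mu}$. Put
$$\Delta_1=\Delta(g',h),\qquad\Delta_2=\Delta(g^{\mathsf T},e_N),\qquad\Delta_3=\Delta(g',v),$$
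where $v$ is a top left singular vector of $Bg$. We have $\|g'Pg\|=|g'h|\,|g^{\mathsf T}e_N|$ and $|h|\ge1$. So (3.6) gives
$$\|g'Bg\|\ge\|g'\|\|g\|\big(ce^{-\gamma'k-\Delta_1-\Delta_2}-Ce^{-\gamma k}\big).$$
If $\Delta_1+\Delta_2\le(\gamma-\gamma')k/2$, the first term in the bracket is at least twice the second. Otherwise $k\le C(\Delta_1+\Delta_2)$, and we use
$$\|g'Bg\|\ge e^{-\Delta_3}\|g'\|\|Bg\|\ge e^{-\Delta_3-Ck}\|g'\|\|g\|,$$
which holds because the $A_i^{-1}$ are bounded. In both cases,
$$\log\|\Psi_n\|\ge\log\|g'\|+\log\|g\|-\gamma'k-C(1+\Delta_1+\Delta_2+\Delta_3).$$

To bound the last term, fix a block position. The letters before, inside and after this block are independent. By (3.1), each $\Delta_i$ formed at this position has expectation at most $C$, given that the block is resonant. Summing over all positions yields $\mathbb E[\mathbf 1_E\Delta_i]\le MqC\le2C$. With (3.2), we obtain
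$$n\,u(z)\ge S(z)-\gamma'k\,\mathbb P(E)-C\qquad(|z|=\delta).\tag{3.8}$$

*Step 4: conclusion.* Average (3.8) over the circle, use the sub-mean inequality for $S$, and subtract (3.7). This gives
$$\frac1{2\pi}\int_0^{2\pi}u(\delta e^{i\varphi})\,d\varphi-u(0)\ge\frac{(\gamma-\gamma')k/2-C}n\ge cq\ge c\,\delta^{\beta'}.$$
Suppose that $u(t)-u(0)\le t^\beta$ for all small $t>0$. Then Lemma 3.1 bounds the left side by $C\delta^\beta$. As $\beta'<\beta$, this is impossible for large $k$. ∎

**Corollary 3.6.** *The function $\eta\mapsto\lambda(\eta G)$ is monotone on no open interval with $\eta G\in\mathcal U$.*

*Proof.* Apply Lemma 3.4 to a compact subinterval. It gives a point $K_0$ at which some $f_w$ has a simple zero along the ray. Apply Proposition 3.5 with $V=K_0$ and with $V=-K_0$. ∎

In particular, $\{\lambda=0\}$ has empty interior in $\mathcal U\cap\mathcal V$, for every linear space $\mathcal V$. So $\mathcal U\cap\mathcal V$ is covered by the closures of its stable and unstable parts. This gives:

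$(*)$ *A connected, relatively open subset of $\mathcal U\cap\mathcal V$ on which $\lambda$ takes both signs meets the edge of $\mathcal V$.*

### 3.5 The Geometry of the Edge

We start from a family in which instability can be computed.

**Lemma 3.7.** *Fix $x\in(0,1]$. Let $K'=I$, $K_{1N}=x$, $K_{lN}=0$ for $1<l<N$, and $K_{NN}=\sigma+x^2$. Then $\lambda(K)>0$ for all $\sigma$ sufficiently close to $2$.*

*Proof.* The plane $\operatorname{span}(e_1,e_N)$ is invariant. On it, $A_1=Q$ and $A_2,\dots,A_{N-1}$ act trivially. The letter $1$ has frequency $1/N$. Between two consecutive occurrences of it, the letter $N$ occurs $m$ times with probability $2^{-m-1}$. Following the vector $Qe_N$ and using (3.4), we get
$$\lambda(K)\ge\frac1N\sum_{m\ge1}2^{-m-1}\log|c_m| .$$
At $\sigma=2$ we have $c_1=-1$ and $|c_m|>1$ for $m\ge2$. The series is continuous near $\sigma=2$. ∎

*Proof of Theorem A, part 1.* Fix a small $x>0$. By Lemma 3.7, choose $\tau_0\in(2,2+x^2)$ such that the kernel of that lemma with $K_{NN}=\tau_0$ is unstable. Define $K(\tau,t)$ by
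$$K'=(1-t)I,\qquad K_{1N}=x,\qquad K_{lN}=t\quad(1<l<N),\qquad K_{NN}=\tau .$$
By Lemma 3.1, there are arbitrarily small $t>0$ with $\lambda(K(\tau_0,t))>0$. Fix one.

For $\tau\in[2,\tau_0]$, the graph of $K(\tau,t)$ is connected, all pivots lie in $(0,2)$, and
$$\sigma=\tau-\frac{x^2+(N-3)t^2}{1-t}\in(1,2),\qquad(K^{-1})_{N-1,N}=\frac{-t}{(1-t)d_N},\qquad\lambda(K')=\frac{\log t}{N-1}.$$
Since $t$ is small, $K(\tau,t)\in\mathcal U$ for $2<\tau\le\tau_0$.

At $\tau=2$, every $A_i$ has $K$-norm at most $1$. By Lemma 3.3, some word is close to $Q_N=0$. Hence $\lambda(K(2,t))<0$, and by upper semicontinuity this remains true for $\tau$ slightly above $2$.

We have found a segment in $\mathcal U$ with one stable and one unstable endpoint. By $(*)$, every thin neighborhood of it meets the edge. As $x,t\to0$, the segment tends to $\operatorname{diag}(1,\dots,1,2)$. ∎

*Proof of Theorem A, part 2.* Take a ball in $\mathcal U\cap\mathcal V$ around a point of the edge of $\mathcal V$. The function $\theta$ is rational and not constant. So the ball contains a stable $K^-$ and an unstable $K^+$ with $\theta(K^-)\ne\theta(K^+)$. Since $\theta$ is scale invariant, they span a plane, which meets the ball in an open disc.

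The relative boundary of the stable set separates this disc. A set of topological dimension zero cannot separate a disc, and a locally compact subset of the plane of positive dimension contains a continuum with more than one point (Hurewicz and Wallman, 1941, Chapters II and IV). Let $\mathcal C$ be such a continuum in the relative boundary.

On our plane, $\theta$ is a non-constant rational function of the direction, and $a$ is injective on each ray. Thus $(a,\theta)$ is finite-to-one on the disc and cannot be constant on $\mathcal C$. Lemma 3.4 gives $K_0\in\mathcal C$ and a word $w$ with $f_w(K_0)=0$ and $df_w(K_0)[K_0]\ne0$.

The point $K_0$ is a limit of stable kernels in $\mathcal V$, and $\lambda(K_0)=0$ by continuity. Proposition 3.5 with $\mu=1$ shows that $K_0$ lies on the edge of $\mathcal V$ and is a cusp, with $H=\mathcal V\cap\ker df_w(K_0)$. This proves density.

Suppose that the edge were a Lipschitz graph near a cusp. One side of the graph contains stable kernels, so by $(*)$ it contains no unstable ones. But this side contains a truncated open cone with vertex at the cusp, a contradiction. ∎

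### 3.6 Critical Learning Rates

*Proof of Theorem B.* Let $I$ be an open interval with positive rational endpoints. Let $\mathcal O_I$ be the set of $G$ such that $\bar I\,G\subset\mathcal U$ and $\lambda(\eta G)$ takes both signs on $I$. Let $\mathcal O_I'\subset\mathcal O_I$ be the subset where the signs $+,-,+$ occur in this order. Both sets are open. Put $\mathcal O=\bigcup_I\mathcal O_I$.

Let $K_0$ be a cusp of the edge. Taking $V=\pm K_0$, we find arbitrarily small $t_\pm>0$ such that $(1\pm t_\pm)K_0$ are unstable. Choose a stable $K$ so close to $K_0$ that $(1\pm t_\pm)K$ are still unstable. The ray through $K$ then shows the signs $+,-,+$ in an arbitrarily small neighborhood of $K_0$. In particular, $\mathcal O\ne\emptyset$.

Now let $G\in\mathcal O_I$. By $(*)$, it has a critical rate $\eta_*\in I$. Choose the cusp $K_0$ close to $\eta_*G$. Then $K/\eta_*$ lies in $\mathcal O_I'$ and is close to $G$. Thus $\mathcal O_I'$ is dense in $\mathcal O_I$, and
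$$\mathcal O\setminus\bigcup_I(\mathcal O_I\setminus\mathcal O_I')$$
is residual in $\mathcal O$.

Fix $G$ in this set, and let $Z$ be the set of its critical rates with $\eta G\in\mathcal U$. The set $Z$ is non-empty, locally closed and nowhere dense. Every small rational interval around a point of $Z$ shows the signs $+,-,+$, so by $(*)$ it contains two points of $Z$. Hence $Z$ has no isolated points and contains a Cantor set.

Both signs occur near each point of $Z$, so there are infinitely many alternations. Having at least $k$ alternations within $\mathcal U$ is an open condition, which proves the last claim. ∎

*Proof of Corollary 2.3.* The preceding proof gives a compact line segment in $\mathcal U$ on which the sign of $\lambda$ alternates infinitely often. The set in question meets this segment in infinitely many components. A definable set meets a segment in finitely many. ∎

*Proof of Corollary 2.4.* Let $Y$ be the matrix with columns $y_i$, let $z$ be the vector of labels, and put $\Gamma=Y^{\mathsf T}Y$. Then
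$$\mathcal M=\{(WY)^{\mathsf T}b=z\},\qquad G=|b|^2\Gamma+(WY)^{\mathsf T}WY .$$
Since $z\ne0$, we have $b\ne0$ on $\mathcal M$, so $G$ is positive definite there. The update maps are polynomial, and for small $\eta$ their Jacobians at the origin are invertible. Their Jacobians are therefore invertible almost everywhere, and Theorem 2.1 applies.

Take a compact neighborhood in $\mathcal U$ of the segment from the previous proof. For small $\eta$, the matrix $K/\eta-\Gamma-zz^{\mathsf T}$ is positive definite on this neighborhood. Let $b=e_1$. Let $\Sigma$ have first row $z^{\mathsf T}$, followed by the rows of $(K/\eta-\Gamma-zz^{\mathsf T})^{1/2}$ and then zero rows. Put $W=\Sigma\Gamma^{-1}Y^{\mathsf T}$.

The map $K\mapsto(b,W)\in\mathcal M$ is a smooth semialgebraic right inverse of the kernel map. The image of the segment is the required arc, by Theorem 2.1. Near this arc the kernel map is a submersion, so in local coordinates it is a linear projection. Property $(*)$ and the cone property of cusps lift under such a projection. The last paragraph of the proof of Theorem A then gives the second claim. ∎

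*Proof of Theorem C.* The kernel has $K'=I$, $K_{13}=1$, $K_{23}=t$ and $K_{33}=1+\sigma$, where $\sigma=s+t^2$. For $0<t<\frac12$ and $1<\sigma<2$, it lies in $\mathcal A$. Here $P=A_2A_1$ is itself a word.

By Lemma 3.4, every subinterval of values of $s$ contains a zero of some $f_w$. At such a point the word $PwP$ vanishes, so $\lambda=-\infty$. The stable set is therefore dense, and it is open by upper semicontinuity.

Now fix $\sigma<2$ close to $2$ and regard $\lambda$ as a function of $t$. It is subharmonic, and it is positive at $t=0$ by Lemma 3.7. By Lemma 3.1, it is positive on a subset of $(0,\frac12)$ of positive measure. Fubini's theorem in $(\sigma,t)$ completes the proof. ∎

### 3.7 Nowhere Smoothness

We first produce a singularity for one choice of probabilities.

**Lemma 3.8.** *For regular $K\in\mathcal A$, there are positive probability vectors $p$ with $\lambda_{p'}(K')<0$ and $\alpha_p(K)$ arbitrarily small.*

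*Proof.* It suffices to find $p'$ with $\lambda_{p'}(K')<0$ and then let $p_N\to0$. We show by induction on $l\le N-1$ that some positive probabilities on the first $l$ letters give a negative exponent on $\operatorname{span}(e_1,\dots,e_l)$. We use the $K$-norm on this space. For $l=1$, the claim is $|1-d_1|<1$.

For the induction step, give the letter $l$ probability $\varepsilon$ and multiply the earlier probabilities by $1-\varepsilon$. Cut the random sequence midway between consecutive occurrences of $l$. The pieces form a stationary, one-dependent sequence of words $rA_lr'$, where $r$ and $r'$ use only earlier letters.

As $\varepsilon\to0$, the lengths of $r$ and $r'$ tend to infinity in probability. By the induction hypothesis, $r,r'\to Q_{l-1}$ in probability. The variables $\log^+\|r\|$ and $\log^+\|r'\|$ are uniformly integrable: splitting into blocks bounds each by a constant plus the maximum of a random walk with bounded steps and negative drift. Hence
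$$\limsup_{\varepsilon\to0}\mathbb E\log\|rA_lr'\|\le\log\|Q_{l-1}A_lQ_{l-1}\|=\log|1-d_l|<0 .$$
For small $\varepsilon$, the law of large numbers gives a negative exponent. ∎

*Proof of Theorem D.* For all but finitely many $\eta\in J$, the kernel $\eta G$ is regular and lies in $\mathcal A$. Let $I\subset J$ be a compact interval with rational endpoints that avoids the exceptions. There are countably many such intervals, so it suffices to prove non-smoothness in the interior of $I$ for almost every $p$.

By Lemma 3.4, some function $\eta\mapsto f_w(\eta G)$ has a zero $\eta_0$ of finite order $\mu$ in the interior of $I$. By Lemma 3.8, choose $p^0$ with $\mu\,\alpha_{p^0}(\eta_0G)<\frac12$. By Proposition 3.5, $\lambda_{p^0}(\eta G)$ is not differentiable at $\eta_0$.

Let $p^1$ be any positive probability vector, and put $p(\zeta)=(1-\zeta)p^0+\zeta p^1$. By Lemma 3.2 and compactness, there is a connected complex neighborhood $\Omega$ of $[0,1]$ to which $\zeta\mapsto\lambda_{p(\zeta)}(\eta G)$ extends holomorphically for all $\eta\in I$. The extension is bounded and continuous on $\Omega\times I$.

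Let $\chi$ be a smooth real cutoff, supported in the interior of $I$ and equal to $1$ near $\eta_0$. For $n\ge2$, define
$$v_n(\zeta)=\frac1{\log n}\log\left|\int_I\chi(\eta)\,\lambda_{p(\zeta)}(\eta G)\,e^{2\pi in\eta/|I|}\,d\eta\right|,\qquad v=\limsup_{n\to\infty}v_n .$$
Each $v_n$ is subharmonic or identically $-\infty$, and the sequence is uniformly bounded above. For $\zeta\in[0,1]$, the real function $\chi\,\lambda_{p(\zeta)}$ is smooth if and only if $v(\zeta)=-\infty$. Thus $v(0)>-\infty$.

By the Brelot–Cartan theorem, the upper semicontinuous regularization $v^*$ is subharmonic and equals $v$ outside a polar set. Since $v^*(0)>-\infty$, the set $\{v^*=-\infty\}$ is polar as well (Ransford, 1995, Sections 3.4–3.5). Polar subsets of $\mathbb R$ have length zero. Hence $\chi\,\lambda_{p(\zeta)}$ is not smooth for almost every $\zeta\in[0,1]$.

The set of $p$ for which $\chi\,\lambda_p$ is smooth is Borel, by the Fourier characterization. It meets every segment starting at $p^0$ in a null set. Integration in polar coordinates around $p^0$ shows that it has measure zero. ∎
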